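# Near-Optimal Multitask Screening in Polynomial Time for Every Design in the Rare and Weak Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known optimality results for efficient variable selection need a structured design. We study multitask regression with an arbitrary design in the rare and weak model. Each of $p$ variables is relevant independently with probability $p^{-v}$. Its effects across tasks have norm $O(\sqrt{\log p})$ in units of the noise, and follow a known law with polynomially many support points. For every fixed $\varepsilon>0$ we give polynomial-time procedures with two guarantees. i) For all $v$ outside a set of vanishing measure, one ranking captures as large a fraction of the relevant variables as any procedure, up to $\varepsilon$, using lists longer by a factor $p^\varepsilon$. ii) With $p^{o(1)}$ tasks, the Hamming distance is at most $\varepsilon p^{1-v}$ at every interior point of the region where almost full recovery is statistically possible. The degree of the polynomial depends on $\varepsilon$ and on the constants of the model.

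## 1 Introduction

Marginal regression scores each variable through its correlations with the responses [4, 5]. Kolar and Liu [13] extended it to several tasks with a shared support. They gave sufficient conditions for recovery, which compare the marginal effects of relevant and irrelevant variables. They also gave a lower bound on the Hamming distance that holds for every design. That bound does not depend on the correlations between variables, so it cannot be attained in general. This leaves a basic question. For a given design, can an efficient procedure select variables as well as the best procedure?

Positive answers are known for structured designs. Sharp multitask thresholds are available for orthogonal designs [12], and for the group Lasso under an irrepresentability condition [18]. For one task, optimal Hamming rates are attained when the Gram matrix is sparse [8, 9] or becomes sparse after linear filtering [10]. A ranking method for a Gram matrix that is low rank plus sparse is given in [11]. Without structure, sparse regression is hard in the worst case, under complexity assumptions [15, 21]. For an arbitrary design and a random support, the closest result we know is [3]. It bounds the prediction error, at a rate polynomially slower than the optimal one.

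One example shows the difficulty. Let the columns be the normalized indicators of the edges of a 3-uniform hypergraph, and let all effects be equal. Even if the relevant edges are disjoint, many irrelevant edges may have all three vertices covered. These have the same marginal effects as the relevant ones. Computing the posterior then involves counting exact covers.

We show that, in the rare and weak model with a known prior, correlations of any kind cost an efficient procedure very little. Theorem 1 gives a ranking that is nearly optimal for every list size, on every design, at almost every sparsity exponent. Theorem 3 and Corollary 4 show that, with $p^{o(1)}$ tasks, the statistical and polynomial-time regions of almost full recovery differ at most on the boundary. Here polynomial time means one polynomial for each fixed error fraction. Unlike [8–10], we do not determine the rate at which the error vanishes.

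The proof never computes the statistical limit. It converts the squared error of a fit to the signal into information about the identity of the relevant variables. Either this extracts nearly all the information in the data, or it produces a better fit. The second case can occur only a bounded number of times.

Several tools are borrowed. These are the link between squared error and mutual information [6], exponential weights [2], the cavity method [16], and the energy increment argument [20]. We also use removal of principal components before screening [11], pinning [17], and clumping of correlated variables [19].

## 2 Multitask screening with an arbitrary design

### 2.1 Model

We observe

$$\mathbf Y=\mathbf X\mathbf B+\sigma\mathbf E\in\mathbb R^{n\times T},\tag{1}$$

where $\mathbf E$ has independent $\mathcal N(0,1)$ entries. The columns $x_1,\dots,x_p$ of $\mathbf X$ satisfy $\|x_j\|\le1$ and are otherwise arbitrary. Projecting onto their span, we may take $n\le p$. The rows $\beta_j\in\mathbb R^T$ of $\mathbf B$ are independent with law $(1-\eta)\delta_0+\eta\pi$, where $\eta=p^{-v}$. Put $S=\{j:\beta_j\ne0\}$ and $s=\eta p$. We take $\mathbf X,\sigma,\eta$ and $\pi$ as known.

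**Assumption A.** For a fixed $r\ge2$, we have $1/r\le v\le1-1/r$ and $T\le p^r$. The law $\pi$ is supported on at most $p^r$ nonzero vectors, each of norm at most $R=\sqrt{r\log p}$.

For fixed $T$, finite support is no restriction. Rounding the effects to a grid of mesh $p^{-4}$ changes all risks below by $o(1)$.

Asymptotic notation is uniform over the designs and priors that satisfy Assumption A. We write $L_p$ for any factor bounded by a fixed power of $\log p$. Running time is measured in the real-number model, with exponentials, random draws and eigendecompositions available.

### 2.2 Main result

Let $\sigma=1$. The *power* of a procedure $\widehat S$ is $\mathbb E|\widehat S\cap S|/s$. Let $\mathrm{Pow}^*(\eta,m)$ be the largest power at sparsity $\eta$ among all procedures with $|\widehat S|\le m$, efficient or not.

**Theorem 1.** *Suppose that Assumption A holds, and fix $\varepsilon\in(0,1)$. There is a constant $C=C(r,\varepsilon)$ such that the following hold for all large $p$.*

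*(a) Let $\eta\log^Cp\le\eta_1\le p^{-1/(2r)}$. A randomized polynomial-time procedure ranks the variables so that, for every integer $m\ge1$, the first $\lfloor mp^\varepsilon\rfloor$ have power at least $\mathrm{Pow}^*(\eta_1,m)-\varepsilon$.*

*(b) There is a set $\mathcal V$ of Lebesgue measure $O(\log\log p/\log p)$, depending on $\mathbf X,\pi,r,\varepsilon$, with the following property. If $v\notin\mathcal V$, the lists obtained with $\eta_1=\eta\log^Cp$ have power at least $\mathrm{Pow}^*(\eta,m)-\varepsilon$.*

Exceptional exponents are to be expected. For Gaussian designs there is evidence of a computational gap when $n$ is of order $s\log p$ [1]. Given $n$ and $p$, this regime corresponds to a single exponent $v$.

### 2.3 The procedure

Set $K=\lceil(34r/\varepsilon^2)^2\rceil$, $d=K^2$ and $C=K(d+1)+2$. Define

$$\lambda_b=\eta_1(\log p)^{(b-K)(d+1)},\qquad b=0,\dots,K.$$

An *atom* is a pair $a=(j,\theta)$ with $\pi(\theta)>0$. In the *Poisson model of intensity* $\lambda$, the counts $N_a$ are independent Poisson variables with means $w_a=\lambda\pi(\theta)$, and the data are $\sum_aN_ax_j\theta^\top+\mathbf E$. By adding simulated atoms we turn (1) into the Poisson model of intensity $\lambda_0$, up to negligible error (Lemma 8). Adding further atoms gives any higher intensity.

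The procedure has stages $b=0,\dots,K-1$. We describe stage $b$.

**Projection.** View $x_j\theta^\top$ as a vector in $\mathbb R^{nT}$, and let

$$\Sigma=\sum_a\pi(\theta)\,\mathrm{vec}(x_j\theta^\top)\,\mathrm{vec}(x_j\theta^\top)^\top.$$

Let $P_b$ project onto the eigenspaces of $\Sigma$ with eigenvalue at most $(2^K\lambda_b\log^dp)^{-1}$. Put $z_a=P_b\,\mathrm{vec}(x_j\theta^\top)$, and work in the range of $P_b$.

The stage has levels $l=0,\dots,K$. Level $l$ has intensity $2^{K-l}\lambda_b$. At every level,

$$\Big\|\sum_aw_az_az_a^\top\Big\|_{\mathrm{op}}\le\log^{-d}p.\tag{2}$$

The projected and centered data are $V=\sum_a(N_a-w_a)z_a$ plus standard Gaussian noise. Using an independent Brownian bridge, extend them to a path

$$Z_k=t_kV+W_k,\qquad t_k=k/K,\quad k=0,\dots,K,$$

where $W_k$ is a Brownian motion at time $t_k$ and $Z_K$ is the data.

Each level defines fits $f_k^l(Z_1,\dots,Z_k)$ of $V$ for $1\le k\le K$. We set $f_k^0=0$. For $l\ge1$ we proceed in two steps.

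**Transfer from the previous level.** Let $\widetilde V$ be an independent copy of $V$, so that $V+\widetilde V$ has the law of level $l-1$. For $2\le k<K$, put

$$\bar g_k(y)=\mathbb E\big[f_{k-1}^{l-1}(Z_1+t_1\widetilde V,\dots,Z_{k-1}+t_{k-1}\widetilde V)\mid Z_k=y\big].$$

Given $Z_k$, the earlier path is a Brownian bridge, so this expectation can be simulated. Let $\psi(w)=\mathbb E\,\bar g_k(t_kV+w)$. Let $\varphi$ be the projection of $\psi$ onto the polynomials of degree at most $d$, in $L^2$ of the law of $W_k$. There is a unique polynomial $\widetilde\varphi$ with $\mathbb E\,\widetilde\varphi(t_kV+w)=\varphi(w)$ for all $w$, because averaging over a shift preserves the terms of highest degree. Define

$$g_k=\bar g_k-\widetilde\varphi,\qquad g_0=g_1=0.\tag{3}$$

The function $\bar g_k$ and the Hermite coefficients of $\varphi$ are computed as averages over polynomially many simulations. The simulated variables are drawn once and then held fixed.

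**Scoring.** Start from $q_0=w$. For $k=0,\dots,K-1$, define

$$\Delta_a^-=z_a-g_k(Z_k)+g_k(Z_k-t_kz_a),\qquad \Delta_a^+=z_a-g_k(Z_k+t_kz_a)+g_k(Z_k),$$

$$q_a(h)=q_{k,a}\exp\Big\{\Big\langle\Delta_a^-,\,Z_{k+1}-Z_k-\frac{g_k(Z_k)+h}K\Big\rangle-\frac{\|\Delta_a^-\|^2}{2K}\Big\},\tag{4}$$

$$\Psi(h)=\sum_aq_a(h)+\frac1K\Big\langle\sum_aw_a\Delta_a^+,\,h\Big\rangle+\frac{\|h\|^2}{2\sqrt K}.$$

The function $\Psi$ is strongly convex. Find $h_k$ with $\Psi(h_k)\le\min\Psi+1$, and set $q_{k+1}=q(h_k)$. Let $f_{k+1}^l$ be the projection of $g_k(Z_k)+h_k$ onto the ball of radius $p^2$.

Each pair $(b,l)$ with $l\ge1$ ranks the variables by $\sum_\theta q_{K,(j,\theta)}$. The output interleaves these $K^2$ rankings.

Without the projection, and with $g_k=h_k=0$, this is marginal regression with the likelihood ratio as scoring function. In general, (4) regresses the residual on the part of each atom that the current fit does not explain.

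We measure the quality of scores $q$ by

$$\mathrm{Val}(q)=\mathbb E\sum_a\Big\{N_a\log\frac{q_a}{w_a}-q_a+w_a\Big\}.$$

Let $I_b(\lambda)$ be the mutual information between $N$ and the projected data at intensity $\lambda$. No scores based on those data have value above $I_b(\lambda)$, by Lemma 7. The main step is that some level nearly attains this bound.

**Proposition 2.** *Under the conditions of Theorem 1, every stage $b$ has a level $l\in\{1,\dots,K\}$ whose intensity $\lambda$ and scores satisfy*

$$\mathrm{Val}(q_K)\ge I_b(\lambda)-7\lambda pR^2/\sqrt K.$$

## 3 Hamming distance

Let $H^*(\eta,\sigma)$ be the smallest value of $\mathbb E|\widehat S\triangle S|$ in model (1), over all procedures.

**Theorem 3.** *Suppose that Assumption A holds. Fix $v$, $\sigma\in(0,1)$ and $0<\delta<v(1-\sigma)$. Suppose that $T\le p^{\delta/4}$, and put $\eta_1=\eta p^\delta$. There is a constant $C_0=C_0(r,v,\sigma,\delta)$ such that, for every fixed $\varepsilon>0$ and all large $p$, a randomized polynomial-time procedure satisfies*

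$$\frac{\mathbb E|\widehat S\triangle S|}{\eta p}\le C_0\,\frac{H^*(\eta_1,1)}{\eta_1p}+\varepsilon.$$

The procedure follows screening by clumping. First add noise to raise the noise level to one. Apply Theorem 1(a) with a small accuracy $\varepsilon_1$ and $m=\lceil\eta_1p\log p\rceil$. Call the resulting list $\mathcal A$.

Let $P$ project onto the eigenspaces of $\mathbf X\mathbf X^\top$ with eigenvalue at most $\omega=T\log^5p/\eta_1$. Put $\widetilde x_j=Px_j$ and $\Gamma_{jk}=\langle\widetilde x_j,\widetilde x_k\rangle$. Define

$$\mathcal N(j)=\{j\}\cup\{k:|\Gamma_{jk}|>\log^{-3}p\},\qquad \gamma=\frac12\Big(\frac{v-\delta}\sigma-v\Big)>0.$$

With $o_j=\sum_{k\notin\mathcal N(j)}\Gamma_{jk}\mathbb E\beta_k$, compute the marginal scores

$$\widehat\ell_j=\sum_\theta\pi(\theta)\exp\Big\{\frac{\langle\theta,\mathbf Y^\top\widetilde x_j-o_j\rangle-\Gamma_{jj}\|\theta\|^2/2}{\sigma^2}\Big\}.$$

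The selected set is

$$\widehat S=\big\{j\in\mathcal A:\ \eta\widehat\ell_j\ge p^\gamma\ \text{ and }\ \widehat\ell_j>\widehat\ell_k\ \text{ for all }k\in\mathcal A\cap\mathcal N(j)\setminus\{j\}\big\}.\tag{5}$$

Since $1-\sigma$ and $\delta$ can be arbitrarily small, the boundary of recovery is located exactly. Given a sequence of designs and priors, define the region of almost full recovery by

$$\mathcal R=\{(v,\sigma)\in(0,1)\times(0,\infty):\ H^*(p^{-v},\sigma)=o(p^{1-v})\}.$$

**Corollary 4.** *Consider any sequence of designs, with $T=p^{o(1)}$ and priors $\pi$ as in Assumption A. At every interior point of $\mathcal R$, and for every $\varepsilon>0$, a randomized polynomial-time procedure has $\mathbb E|\widehat S\triangle S|\le\varepsilon s$ for all large $p$.*

## 4 Discussion

In this model, conditions on the design determine how much can be recovered. Up to the stated losses, they do not determine whether recovery is computationally feasible.

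The procedure is not practical, because the degree of its running time is large. The proof also uses knowledge of the prior, and the bound $\|\theta\|^2=O(\log p)$ keeps the number of levels constant. We do not know whether the optimal exponent of the Hamming distance, or the boundary of exact recovery, can be attained efficiently for every design.

## 5 Appendix

We first record the tools, and then prove the results in the order in which they depend on each other.

### 5.1 Functions of Poisson and Gaussian variables

Let $N$ have finitely many independent Poisson coordinates with means $w_a$. Let $W$ be an independent Gaussian vector. For a vector-valued $F(N,W)$ of polynomial growth, put $D_aF(N)=F(N+1_a)-F(N)$ and

$$\mathcal LF=\sum_aN_aD_aF(N-1_a)-\sum_aw_aD_aF(N),$$

$$[F]_i=\frac1{i!}\sum_{a_1,\dots,a_i}w_{a_1}\cdots w_{a_i}\,\mathbb E\big\|\mathbb E[D_{a_1}\cdots D_{a_i}F\mid W]\big\|^2,\qquad i\ge0.$$

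**Lemma 5** ([14]). *We have $\mathbb E\|F\|^2=\sum_i[F]_i$, $\ \mathbb E\|\mathcal LF\|^2=\sum_ii^2[F]_i$, and*

$$\mathbb E\langle F,\mathcal LF\rangle=\mathbb E\sum_aN_a\|D_aF(N-1_a)\|^2=\sum_ii[F]_i.$$

**Lemma 6** ([7]). *Let $G,G^\circ$ be independent standard Gaussian vectors, and let $G_1=\sigma G+\sqrt{1-\sigma^2}\,G^\circ$.*

*(i) The map $\psi\mapsto\mathbb E[\psi(G_1)\mid G]$ multiplies the Hermite component of degree $i$ by $\sigma^i$.*

*(ii) A polynomial of degree at most $d$ satisfies $\mathbb E\|\nabla\varphi(G)\|^2\le d\,\mathbb E\|\varphi(G)\|^2$.*

*(iii) (Hypercontractivity.) If $0\le\psi\le1$, then $\mathbb E\big(\mathbb E[\psi(G_1)\mid G]\big)^{1+1/\sigma}\le(\mathbb E\psi(G))^{1/\sigma}$.*

### 5.2 Information inequalities

For nonnegative vectors, write $\mathrm{KL}(x\|y)=\sum_a\{x_a\log(x_a/y_a)-x_a+y_a\}$. Every summand is nonnegative. Let $I(\lambda)$ be the mutual information between $N$ and the unprojected Poisson data.

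**Lemma 7.** *(i) The functions $I(\lambda)/(\lambda p)$ and $I_b(\lambda)/(\lambda p)$ are nonincreasing and lie in $[0,R^2/2]$.*

*(ii) Suppose a signal of total variance at most $A$ is observed in standard Gaussian noise. The component in a fixed subspace of dimension at most $D$ carries information at most $\sqrt{DA}/2$ about the signal, given the orthogonal component.*

*(iii) Let $q$ be a function of an observation $\mathcal O$, and let $q^*=\mathbb E[N\mid\mathcal O]$. Then $\mathbb E\,\mathrm{KL}(q^*\|q)\le I(N;\mathcal O)-\mathrm{Val}(q)$.*

*Proof.* (i) The increment $I(\lambda+h)-I(\lambda)$ is the information about a signal of intensity $h$, with an independent signal of intensity $\lambda$ added to the noise. It is nonincreasing in $\lambda$ by data processing, and at most $hpR^2/2$. So $I$ is continuous and concave, with $I(0)=0$. The same holds for $I_b$.

(ii) The two components are independent given the signal, so the conditional information is at most the unconditional one. Now use the Gaussian capacity bound and $\log(1+x)\le\sqrt x$.

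(iii) Independence gives $I(N;\mathcal O)\ge\sum_aI(N_a;\mathcal O)$. Apply the variational formula for relative entropy to $N_a\log(q_a^*/w_a)$. This gives $I(N;\mathcal O)\ge\mathrm{Val}(q^*)$. Finally, $\mathrm{Val}(q^*)-\mathrm{Val}(q)=\mathbb E\,\mathrm{KL}(q^*\|q)$. □

### 5.3 Reduction to the Poisson model

Call $(j,\beta_j)$, $j\in S$, the *true* atoms.

**Lemma 8.** *Let $\eta\log^2p\le\lambda\le p^{-1/(2r)}$. One can simulate atoms independently of the data so that the following hold, up to a total variation error smaller than every power of $p$.*

*The true and simulated atoms together are Poisson of intensity $\lambda$. Given this union, the labels of different variables are independent. Each atom is true with probability at most $2\eta/\lambda$. An atom that is alone at its variable is true with probability at least $\eta/\lambda$.*

*Proof.* Let $P_i=e^{-\lambda}\lambda^i/i!$ and $i_0=\lfloor\log p\rfloor$. Define $c_{-1}=0$ and

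$$(1-\eta)c_i+\eta c_{i-1}=P_i,\qquad0\le i\le i_0.$$

In this range $\eta P_{i-1}/(1-\eta)\le P_i$, so induction gives $0\le c_i\le P_i/(1-\eta)$. Summing the recursion gives $\sum_ic_i=1+O(\lambda^{i_0})$.

At each variable, simulate $i$ atoms with probability proportional to $c_i$, with effects drawn from $\pi$. The total count equals $i\le i_0$ with probability $P_i(1+O(\lambda^{i_0}))$. Given this count, each atom is true with probability

$$\frac{\eta c_{i-1}}{iP_i}\le\frac{\eta}{(1-\eta)\lambda},$$

with equality for $i=1$. The total error is $O(p\lambda^{i_0})$. □

We apply this lemma only to quantities bounded by a power of $p$, so we omit its error from now on.

### 5.4 Proof of Proposition 2

Fix a stage and a level $l\ge1$ of intensity $\lambda$. Put $u=\lambda p$, which tends to infinity, and $e_k=V-g_k(Z_k)$. Expectations include the simulated variables. The first lemma shows that the transfer nearly preserves the error per atom, and makes the residual a regular function of the counts.

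**Lemma 9.** *For $2\le k<K$, let $2u\mu_k$ be the mean squared error of $f_{k-1}^{l-1}$ at level $l-1$. Let $\mu_0=\mu_1=R^2$. Up to additive errors $o(u\mu_k+1)$,*

$$\mathbb E\|e_k\|^2\le\Big(1+\frac1K\Big)u\mu_k,\qquad\mathbb E\|\mathcal Le_k\|^2\le3u\mu_k,\qquad\mathbb E\langle e_k,\mathcal Le_k\rangle\ge\mathbb E\|e_k\|^2-\frac{u\mu_k}K.$$

*Proof.* For $k\le1$ we have $e_k=\mathcal Le_k=V$, and the bounds hold. Let $k\ge2$. The bounds are linear in $\mu_k$, so we may condition on the simulations of earlier levels. We first treat (3) with exact expectations.

Let $F^\circ$ be the residual of $f_{k-1}^{l-1}$ as a fit of $V+\widetilde V$, and let $\widetilde N$ be the counts of $\widetilde V$. Put

$$F'=\mathbb E[F^\circ\mid N+\widetilde N,W_k],\qquad F=\mathbb E[F'\mid N,W_k]=V-\bar g_k(Z_k).$$

Given $W_k$, the iterated differences of $F$ and $F'$ have the same means. The Poisson means for $F'$ are $2w_a$. Hence $[F]_i=2^{-i}[F']_i$. Since $\sum_i[F']_i\le2u\mu_k$ and $i^22^{-i}\le9/8$,

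$$\sum_{i\ge1}[F]_i\le u\mu_k,\qquad\sum_ii^2[F]_i\le\tfrac94u\mu_k.\tag{6}$$

The residual $F^\circ$ depends on the noise only up to time $t_{k-1}$. Therefore

$$-\psi(W_k)=\mathbb E[F\mid W_k]=\mathbb E\big[\mathbb E[F^\circ\mid W_{k-1}]\mid W_k\big].$$

Lemma 6(i) gives

$$[F+\varphi(W_k)]_0=\mathbb E\|(\psi-\varphi)(W_k)\|^2\le(1-1/k)^{d+1}\,2u\mu_k\le2e^{-K}u\mu_k\le u\mu_k/K.$$

Adding $\varphi(W_k)$ does not change the terms in (6). By Lemma 5, $F+\varphi(W_k)$ satisfies all three bounds.

Now $e_k=F+\varphi(W_k)+\Xi$, where $\Xi=\widetilde\varphi(Z_k)-\varphi(W_k)$. We show that $\Xi$ is negligible. Standardize $W_k$, which replaces the shifts $t_kz_a$ by $\zeta_a=\sqrt{t_k}\,z_a$. Write $\|\cdot\|_2$ for the Gaussian $L^2$ norm, and $\nabla_aQ=Q(\cdot+\zeta_a)-Q$. For a polynomial $Q$ of degree at most $d$, Taylor's formula and Lemma 6(ii) give

$$\|\nabla_aQ\|_2\le\sum_{i=1}^d\frac{\|\partial_{\zeta_a}^iQ\|_2}{i!}\le2(R\sqrt d)^{d-1}\|\partial_{\zeta_a}Q\|_2.$$

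Together with (2), this yields

$$\sum_aw_a\|\nabla_aQ\|_2^2\le\kappa\|Q\|_2^2,\qquad\kappa=4d(R^2d)^{d-1}\log^{-d}p=o(1).\tag{7}$$

By the definition of $\widetilde\varphi$, we have $[\Xi]_0=0$ and $\mathbb E[D_{a_1}\cdots D_{a_i}\Xi\mid W_k]=\nabla_{a_1}\cdots\nabla_{a_i}\varphi$ for $i\ge1$. Iterating (7) gives $[\Xi]_i\le\kappa^i\|\varphi\|_2^2/i!$. Since $\|\varphi\|_2^2\le2u\mu_k$, both $\mathbb E\|\Xi\|^2$ and $\mathbb E\|\mathcal L\Xi\|^2$ are $o(u\mu_k)$. The Cauchy–Schwarz inequality transfers the three bounds to $e_k$.

Finally, suppose that $J$ simulations are used. The fits have norm at most $p^2$. There are $p^{O(1)}$ Hermite polynomials of degree at most $d$, and their images under $\varphi\mapsto\widetilde\varphi$ have coefficients bounded by $p^{O(1)}$. The simulation error in $g_k(y)$ therefore has mean square at most $J^{-1}p^{O(1)}(1+\|y\|)^{2d}$, for every $y$. The operator $\mathcal L$ combines $p^{O(1)}$ evaluations, with weights $N_a$ and $w_a$. For $J$ a large enough power of $p$, the error and its image under $\mathcal L$ have mean square $o(1)$. One more use of Cauchy–Schwarz completes the proof. □

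**One scoring step.** Condition on all simulations. Write $e=e_k$ and $h=h_k$. Then $\Delta_a^+=D_ae(N)$, and $\Delta_a^-=D_ae(N-1_a)$ whenever $N_a\ge1$. Hence

$$\sum_aN_a\Delta_a^--\sum_aw_a\Delta_a^+=\mathcal Le.\tag{8}$$

Put $\chi_a=\langle\Delta_a^-,W_{k+1}-W_k\rangle-\|\Delta_a^-\|^2/(2K)$. Formula (4) becomes

$$q_a(h)=q_{k,a}\exp\{\chi_a+\langle\Delta_a^-,e-h\rangle/K\}.$$

The gain in value is the expectation of

$$U_k=\sum_a\Big\{N_a\log\frac{q_{k+1,a}}{q_{k,a}}-q_{k+1,a}+q_{k,a}\Big\}.$$

Substituting (8) and the definition of $\Psi$ gives the identity

$$U_k=\sum_aN_a\chi_a-\sum_aq_{k,a}(\exp\chi_a-1)+\frac{\langle\mathcal Le,e-h\rangle}K+\frac{\|h\|^2-\|e\|^2}{2\sqrt K}+\Psi(e)-\Psi(h).\tag{9}$$

Given $N$ and the path up to time $t_k$, each $\exp\chi_a$ has mean one. So $\Psi(h)\le\Psi(e)+1$ shows, by induction on $k$, that $\sum_aq_{k+1,a}$ and $\|h\|^2$ are integrable. The second sum in (9) then has mean zero. By Lemma 5, the first has mean $-\mathbb E\langle e,\mathcal Le\rangle/(2K)$. Completing the square gives

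$$-\frac{\langle\mathcal Le,h\rangle}K+\frac{\|h\|^2}{2\sqrt K}\ge-\frac{\|\mathcal Le\|^2}{2K^{3/2}}.$$

Let $h^*$ minimize $\Psi$. Strong convexity gives $\|h-h^*\|^2\le2\sqrt K$ and

$$\Psi(e)-\Psi(h)\ge\frac{\|e-h^*\|^2}{2\sqrt K}-1\ge\frac{(1-1/K)\|e-h\|^2}{2\sqrt K}-K-1.$$

Altogether,

$$\mathbb EU_k\ge\frac{\mathbb E\langle e,\mathcal Le\rangle}{2K}-\frac{\mathbb E\|\mathcal Le\|^2}{2K^{3/2}}-\frac{\mathbb E\|e\|^2-(1-1/K)\mathbb E\|e-h\|^2}{2\sqrt K}-K-1.\tag{10}$$

**Choice of the level.** At each level, with its own value of $u$, let

$$M_l=\frac1{Ku}\sum_{k=1}^K\mathbb E\|V-f_k^l\|^2.$$

We have $M_0\le R^2$ and $M_K\ge0$. So there is a first $l\in\{1,\dots,K\}$ with $M_l\ge M_{l-1}-R^2/K$, and it satisfies $M_{l-1}\le R^2$. Work at this level. Let $\bar\mu$ and $\bar e$ be the averages of $\mu_k$ and $\mathbb E\|e_k\|^2/u$ over $0\le k<K$. Then

$$\bar\mu\le M_{l-1}+\frac{2R^2}K\le2R^2,\qquad\bar e\le M_{l-1}+\frac{4R^2}K+o(R^2),\qquad\Big(1-\frac1K\Big)M_l\ge M_{l-1}-\frac{2R^2}K.$$

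Projection onto the ball of radius $p^2$ can increase the error only if $\|V\|>p^2$. A Poisson tail bound therefore gives $\mathbb E\|V-f_{k+1}^l\|^2\le\mathbb E\|e_k-h_k\|^2+o(1)$. Sum (10) over $k$ and apply Lemma 9:

$$\begin{aligned}\mathrm{Val}(q_K)&\ge\frac u2\Big(\bar e-\frac{\bar\mu}K-\frac{3\bar\mu}{\sqrt K}\Big)-\frac{u\sqrt K}2\Big(\bar e-\Big(1-\frac1K\Big)M_l\Big)-o(uR^2)\\&\ge\frac{u\bar e}2-uR^2\Big(\frac1K+\frac6{\sqrt K}+o(1)\Big).\end{aligned}$$

It remains to show that $I_b(\lambda)\le u\bar e/2$. Given $N$ and the past, the increment $Z_{k+1}-Z_k$ has law $\mathcal N(V/K,\mathbf I/K)$. Its conditional information about $N$ is at most the expected relative entropy of this law from $\mathcal N(g_k(Z_k)/K,\mathbf I/K)$. That quantity is $\mathbb E\|e_k\|^2/(2K)$. The chain rule completes the proof. □

### 5.5 Proof of Theorem 1

**Choice of the stage.** Put $\iota(\lambda)=I(\lambda)/(\lambda p)$. Since $\operatorname{tr}\Sigma\le pR^2$, the projection $P_b$ removes at most $2^K\lambda_bpR^2\log^dp$ dimensions. At intensity $\lambda_{b+1}=\lambda_b\log^{d+1}p$, Lemma 7(ii) gives

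$$I(\lambda_{b+1})-I_b(\lambda_{b+1})=o(\lambda_{b+1}pR^2).$$

Let $\lambda_*\in[\lambda_b,\lambda_{b+1}]$ be the intensity given by Proposition 2. By Lemma 7(i),

$$\frac{\mathrm{Val}(q_K)}{\lambda_*p}\ge\iota(\lambda_{b+1})-\frac{7R^2}{\sqrt K}-o(R^2).\tag{11}$$

Let $\eta_2$ be the sparsity of the competing procedure, so $\eta_2=\eta_1$ in (a) and $\eta_2=\eta$ in (b). Put $\lambda'=-\log(1-\eta_2)$ and $\lambda_c=\min(\lambda_*,\lambda')$. We claim that some stage satisfies

$$\iota(\lambda_c)-\iota(\lambda_{b+1})\le R^2/(2K).\tag{12}$$

In (a), $\lambda_c\ge\lambda_b$. The $K$ differences $\iota(\lambda_b)-\iota(\lambda_{b+1})$ sum to at most $R^2/2$, which gives (12).

In (b), let $\tau=C\log\log p/\log p$. The left side of (12) is at most $\iota(p^{-v})-\iota(p^{-v+\tau})$. This function is nonnegative, and its integral over $v\in(0,1)$ is at most $\tau R^2/2$. So (12) holds outside a set $\mathcal V$ of measure at most $K\tau$.

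**A common experiment.** Start with Poisson counts $N$ of intensity $\lambda_c$ and their data, and put $u=\lambda_cp$. Add independent atoms to reach intensity $\lambda_*$, and compute $q_K$. Separately, add independent atoms to reach intensity $\lambda'$. In this second collection, keep one uniformly chosen atom at each occupied variable, and let $\mathcal D$ be the multiset of discarded atoms. Subtracting them gives model (1) at sparsity $\eta_2$. Let $\mathcal C$ be the output of an optimal procedure with list size $m$ on these data.

Let $\mathcal O$ consist of the initial data, the added atoms, $\mathcal D$, and the internal randomness of both procedures. We have $\mathbb E|\mathcal D|\le p\lambda'^2$. So $\mathcal D$ has entropy $O((1+p\lambda'^2)\log p)$, which is $o(uR^2)$ because $\lambda'\le L_p\lambda_c$. Thus

$$I(N;\mathcal O)\le I(\lambda_c)+o(uR^2).$$

Given either enlarged collection, each of its atoms belongs to $N$ with probability equal to the ratio of the intensities. We refer to this fact as thinning. It shows that $q=(\lambda_c/\lambda_*)q_K$ has value $(\lambda_c/\lambda_*)\mathrm{Val}(q_K)$ for the counts $N$. By (11), (12) and Lemma 7(iii),

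$$\mathbb E\,\mathrm{KL}(q^*\|q)\le8uR^2/\sqrt K.\tag{13}$$

Let $Q_j$ and $Q_j^*$ be the sums of $q_{(j,\theta)}$ and $q^*_{(j,\theta)}$ over $\theta$. By the log-sum inequality, (13) also holds for $Q^*$ and $Q$. Thinning also gives

$$\mathbb E\sum_{j\in\mathcal C}Q_j^*\ge u\,\frac{\eta_2}{\lambda'}\,\mathrm{Pow}^*(\eta_2,m).\tag{14}$$

**Comparison of the lists.** Let $\mathcal A$ contain the $m'=\lfloor mp^\varepsilon/K^2\rfloor$ variables with the largest $Q_j$, or all variables if $m'\ge p$. It is contained in the output list. The inequality $x\log(x/y)-x+y\ge y/2-x$ and (13) give $\mathbb E\sum_jQ_j=O(u\log p)$.

Split $\mathcal C\setminus\mathcal A$ according to whether $Q_j^*>p^{\varepsilon/2}Q_j$. If so, the $j$th summand of $\mathrm{KL}(Q^*\|Q)$ is at least $Q_j^*(\frac\varepsilon2\log p-1)$. If not, use $Q_j\le\sum_kQ_k/m'$. Then

$$\mathbb E\sum_{j\in\mathcal C\setminus\mathcal A}Q_j^*\le\frac{8uR^2}{\sqrt K(\frac\varepsilon2\log p-1)}+\frac{mp^{\varepsilon/2}}{m'}O(u\log p)\le\Big(\frac\varepsilon2+o(1)\Big)u.$$

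By (14), the expected number of atoms at variables in $\mathcal A$ is at least $u(\mathrm{Pow}^*(\eta_2,m)-\varepsilon/2-o(1))$. By thinning, the same fraction is captured at intensity $\lambda_*$, and hence at intensity $\lambda_0$. At that intensity, the expected number of atoms that share a variable is at most $p\lambda_0^2$. Lemma 8 now gives the stated power.

**Running time.** One evaluation of a fit at level $l$ uses $p^{O(1)}$ evaluations at level $l-1$ and at most $K$ minimizations. The depth $K$ is constant. Computing $\widetilde\varphi$ is a triangular linear problem of size $p^{O(1)}$.

The data and all random draws have polynomial size, except on an event of probability smaller than every power of $p$. On that event we stop and return an arbitrary ranking. Otherwise, induction on $k$ bounds the scores and $\|h^*\|$ by $\exp(p^{O(1)})$. The Hessian of $\Psi$ obeys the same bound within distance $p^{-O(1)}$ of $h^*$. So $\{\Psi\le\min\Psi+1\}$ contains a ball of radius $\exp(-p^{O(1)})$. The ellipsoid method therefore finds $h_k$ in polynomially many steps. □

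### 5.6 Proof of Theorem 3

Put $s_1=\eta_1p$ and $\rho=H^*(\eta_1,1)/s_1\le1$. Enlarge $r$ if necessary so that Theorem 1(a) applies. Since $\sum_k\Gamma_{jk}^2\le\omega$,

$$|\mathcal N(j)|\le L_pT/\eta_1.\tag{15}$$

We first study one variable in isolation. Let $y=\widetilde x_J\theta^\top+\sigma G$, where $J$ is uniform on $\{1,\dots,p\}$, $\theta\sim\pi$ and $G=P\mathbf E$. Let $\ell_k(y)$ be the likelihood ratio of the hypothesis $J=k$ against pure noise $\sigma G$. Call $J$ *clear* if

$$\eta\ell_J(y)\ge2p^\gamma\quad\text{and}\quad\ell_J(y)>2\ell_k(y)\ \text{ for all }k\in\mathcal N(J)\setminus\{J\}.$$

**Lemma 10.** *The probability that $J$ is not clear is at most $52\rho+o(1)$.*

*Proof.* Consider model (1) with sparsity $\eta_1$ and noise level one. The component $\mathbf Y^\perp=(\mathbf I-P)\mathbf Y$ has dimension at most $pT/\omega=s_1/\log^5p$. Lemma 7(ii) gives

$$I(\mathbf B;\mathbf Y^\perp\mid P\mathbf Y)=O(s_1/\log^2p).$$

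Expand this by the chain rule along a random ordering of the variables. Take the smallest of the first $\lceil p/\log p\rceil$ expected terms. We obtain a uniformly random set $U$, of a fixed size at most $p/\log p$, with

$$\mathbb E\sum_{j\notin U}I_j=o(s_1),\qquad I_j=I(\beta_j;\mathbf Y^\perp\mid P\mathbf Y,\mathbf B_U).$$

Let $\xi_j$ and $\xi_j'$ be the posterior probabilities of $j\in S$ given $(P\mathbf Y,\mathbf B_U)$ and given $(\mathbf Y,\mathbf B_U)$. Relative entropy dominates squared Hellinger distance, so $\mathbb E(\sqrt{\xi_j}-\sqrt{\xi_j'})^2\le I_j$. By Cauchy–Schwarz, $\mathbb E|\xi_j-\xi_j'|\le2\sqrt{\eta_1I_j}$. The expected sum of these bounds is $o(s_1)$.

The conditional Bayes error $\min(\xi,1-\xi)$ is 1-Lipschitz. Hence there are tests $\phi_j(P\mathbf Y,\mathbf B_U)$ of $\beta_j=0$, with type I and type II errors $\alpha_j$ and $\bar\alpha_j$, such that

$$\mathbb E\sum_{j\notin U}\{(1-\eta_1)\alpha_j+\eta_1\bar\alpha_j\}\le(\rho+o(1))s_1.\tag{16}$$

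Call $j$ *usable* if $j\notin U$ and $\alpha_j\le\eta_1\log p$. By (16), the expected number of other variables is $o(p)$. For usable $j$, define

$$\psi_j(y)=\mathbb E\,\phi_j\Big(y+\sum_{i\ne j}\widetilde x_i\beta_i^\top+\sqrt{1-\sigma^2}\,G^\circ,\ \mathbf B_U\Big).$$

The expectation is over $\mathbf B$ at sparsity $\eta_1$ and an independent copy $G^\circ$ of $G$. Let $\mathcal C(y)$ be the set of usable $j$ with $\psi_j(y)\ge1/2$. Given $J=j$, the mean of $1-\psi_j(y)$ is $\bar\alpha_j$. Markov's inequality gives

$$\mathbb P[J\notin\mathcal C(y)]\le2\rho+o(1).\tag{17}$$

By Lemma 6(iii),

$$\mathbb P[\psi_j(\sigma G)\ge1/4]\le L_p\eta_1^{1/\sigma}=L_p\,\eta\,p^{-2\gamma}.\tag{18}$$

A change of measure to pure noise now shows that

$$\mathbb P[J\in\mathcal C(y),\ \eta\ell_J(y)<2p^\gamma]\le L_pp^{-\gamma}.\tag{19}$$

Next we bound how often a neighbor puts $j$ in $\mathcal C$. Fix $U$ and a usable $j$. Work in the model of sparsity $\eta_1$, with $\beta_j=0$ and projected noise $\sigma G+\sqrt{1-\sigma^2}\,G^\circ$. Then $\mathbb E[\phi_j\mid G]=\psi_j(\sigma G)$. For $k\notin U\cup\{j\}$, put

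$$F_k(G,\theta)=\mathbb E[\phi_j\mid G,\beta_k=\theta]-\psi_j(\sigma G).$$

The variables $F_k(G,\beta_k)$ are projections of $\phi_j$ onto mutually orthogonal subspaces. So, with $\theta\sim\pi$, we have $\eta_1\sum_k\mathbb EF_k(G,\theta)^2\le\alpha_j$.

In the definition of $\psi_j$, the row $\beta_k$ is zero with probability $1-\eta_1$. Therefore

$$\psi_j(\widetilde x_k\theta^\top+\sigma G)\le\eta_1+\psi_j(\sigma G)+F_k(G,\theta).$$

If $J=k$ and $j\in\mathcal C(y)$, then either $\psi_j(\sigma G)\ge1/4$ or $F_k(G,\theta)\ge1/5$. Combining (15), (16) and (18),

$$\mathbb E\,\frac1p\sum_j\ \sum_{k\in\mathcal N(j)\setminus(U\cup\{j\})}\mathbb P[j\in\mathcal C(y)\mid J=k,U]\le L_pTp^{-\delta-2\gamma}+25\rho+o(1).\tag{20}$$

Finally, suppose that $\ell_k(y)\ge\ell_J(y)/2$ for some $k\in\mathcal N(J)\setminus\{J\}$, and take the first such $k$. It lies in $U$ with probability at most $1/\log p$, because $U$ is independent of $(J,y)$. Otherwise, change measure from $J=j$ to $J=k$, at the cost of a factor two. This bounds the probability that such a $k\notin U$ exists and $J\in\mathcal C(y)$ by twice (20), which is $50\rho+o(1)$. Adding (17) and (19) proves the lemma. □

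We return to the actual data. Put

$$c=\frac{\gamma\sigma^2}{3r},\qquad C_1=1+\frac2{c^2},\qquad\varepsilon_1=\min\Big\{\frac\delta4,\frac\varepsilon{2C_1}\Big\}.$$

**The list.** The Bayes selector at sparsity $\eta_1$ has expected size at most $2s_1$. Replacing it by the empty set when its size exceeds $m$ reduces its power by $o(1)$. So $\mathrm{Pow}^*(\eta_1,m)\ge1-\rho-o(1)$, and Theorem 1(a) gives

$$\mathbb E|S\setminus\mathcal A|\le(\rho+\varepsilon_1+o(1))s.\tag{21}$$

Call $k\in\mathcal A$ *crowded* if $|\mathcal N(k)\cap S|\ge2$, and let

$$\Omega=\sum_{k\in\mathcal A}|\mathcal N(k)\cap S|\,\big(|\mathcal N(k)\cap S|-1\big).$$

The list depends on the true and simulated atoms only through their union. By (15) and a Poisson tail bound, the largest number of atoms of the union in a neighborhood has second moment at most $L_pT^2$. By Lemma 8, two given atoms are both true with conditional probability at most $(2\eta/\lambda_0)^2=L_pp^{-2\delta}$. Therefore

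$$\mathbb E\Omega\le L_p\,s_1p^{\varepsilon_1}T^2p^{-2\delta}\le L_p\,s\,p^{-\delta/4}=o(s).\tag{22}$$

The quantity $\Omega$ bounds the number of crowded variables. It also bounds the number of relevant variables that have a crowded neighbor.

**Weak correlations.** Fix $k$ and $\theta$ in the support of $\pi$, and consider

$$\sum_{i\notin\mathcal N(k)}\Gamma_{ki}\langle\theta,\beta_i-\mathbb E\beta_i\rangle.$$

Its terms are independent and of size $O(\log^{-2}p)$. Its variance is at most $\eta\omega R^4\le p^{-\delta/2}$. By Bernstein's inequality, all these sums are at most $\sigma^2/10$ in absolute value, except with probability smaller than every power of $p$. We work on this event.

For $j\in S$, put $y_j=\widetilde x_j\beta_j^\top+\sigma G$. Up to a factor between $e^{-0.1}$ and $e^{0.1}$,

$$\widehat\ell_k=\begin{cases}\ell_k(\sigma G)&\text{if }\mathcal N(k)\cap S=\emptyset,\\ \ell_k(y_j)&\text{if }\mathcal N(k)\cap S=\{j\}.\end{cases}\tag{23}$$

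**Counting errors.** Call $j\in S$ *good* if it lies in $\mathcal A$, is clear for $y_j$, and has no crowded variable in $\mathcal N(j)$. Call the other relevant variables *bad*. By (21), (22) and Lemma 10, the expected number of bad variables is at most $(53\rho+\varepsilon_1+o(1))s$. By (5) and (23), every good variable is selected, and none of its other neighbors is.

Now consider a false positive $k$. In expectation there are $o(s)$ crowded variables. By Markov's inequality, there are also $o(s)$ variables with $\eta\ell_k(\sigma G)\ge p^{\gamma/2}$. By (23), every remaining false positive has exactly one relevant neighbor $j$. This neighbor is bad, and

$$e^{-0.1}p^{\gamma/2}\le\frac{\ell_k(y_j)}{\ell_k(\sigma G)}\le\exp\big(|\Gamma_{jk}|R^2/\sigma^2\big).$$

Hence $|\Gamma_{jk}|\ge c$ for large $p$.

Suppose that $M$ selected variables satisfy this bound for the same $j$. Distinct selected variables are never neighbors, so

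$$(Mc)^2\le\Big\|\sum_k\operatorname{sign}(\Gamma_{jk})\,\widetilde x_k\Big\|^2\le M+M^2\log^{-3}p.$$

Thus $M\le2/c^2$ for large $p$. Each bad variable accounts for at most $C_1$ errors, and

$$\mathbb E|\widehat S\triangle S|\le C_1(53\rho+\varepsilon_1)s+o(s).$$

The theorem follows with $C_0=53C_1$. □

### 5.7 Proof of Corollary 4

Let $(v,\sigma)$ be an interior point of $\mathcal R$. Choose $\sigma_1>\sigma$ and $0<\delta<v(1-\sigma/\sigma_1)$ with $(v-\delta,\sigma_1)\in\mathcal R$. Divide the data by $\sigma_1$, and enlarge $r$ so that Assumption A holds. Apply Theorem 3 with noise level $\sigma/\sigma_1$ and accuracy $\varepsilon/2$. The first term of its bound tends to zero. □
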